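# How Many Time Stamps Does a High-Order Differentiator Need? Sharp Limits under Irregular Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The HOUND differentiator tracks a polynomial of degree below $n$ by adding a gain times the prediction error to its estimate. The gain depends only on the last two sampling times. This paper studies all recurrences of this form whose gain depends on the step number and the last $M$ sampling times.

For noise-free polynomial signals and steps at most 1, the best worst-case exponential decay rate of the error is asymptotic to $\log\frac{n+M}{n-M}$, provided $M\to\infty$ and $(n-M)/\log^2M\to\infty$. If consecutive sampling times have ratio at most $e^h$, the least $M$ that keeps the worst-case error bounded is asymptotic to $\frac2h\log\cosh\frac{nh}{2}$, provided this quantity tends to infinity. For $M=2$ and large $n$, the largest tolerable relative step $\Delta t/t$ has order $n^{-2}$. The lower bounds hold for arbitrary gains under small random jitter, and explicit gains attain them in these asymptotic senses.

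## 1 Introduction

Online differentiators often receive samples at irregular times. Katrichek [1] proposed a differentiator of arbitrary order, HOUND, that stores no data and has no tuning parameters. Its convergence is analyzed there in continuous time. The discrete form is offered for irregular steps, and overestimating the order is said to cost only computation. The effect of irregular steps and the choice of discretization are left for future work.

In continuous time, HOUND is the least-squares polynomial filter with expanding memory [2], also known as HiPPO-LegS [3]. Discretizations of that equation on fine uniform grids are studied in [4]. Smoothing methods for irregular data [5, 6] update their coefficients from the whole sampling history. Work on sampled-data observers gives sufficient conditions on the steps and the decay rate [7, 8]. Gear and Tu [9] and Guglielmi and Zennaro [10] study the stability of given multistep formulas under varying steps. The closest framework is that of Lee and Dullerud [11], who stabilize switched systems with gains depending on a finite part of the switching path. We know of no earlier determination of how long that part must be for a differentiator of order $n$.

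Here we determine this length asymptotically. It follows that no choice of gains frees the HOUND recurrence from a step restriction of order $t/n^2$.

## 2 Formulation of results

Let $\mathcal P$ be the real polynomials of degree less than $n$. Samples $y_k$ arrive at the *time stamps* $0<t_1<t_2<\cdots$, and $\Delta t_k=t_k-t_{k-1}$. Consider the recurrence
$$p_0=0,\qquad p_k=p_{k-1}+\big(y_k-p_{k-1}(t_k)\big)K_k,\qquad K_k\in\mathcal P. \tag{1}$$
The estimate of the $j$-th derivative is $z_j[t_k]=p_k^{(j)}(t_k)$. A *rule of memory $M$* chooses the gain $K_k$ as an arbitrary function of $k$ and the window
$$W_k=\{t_i:\ \max(1,k-M+1)\le i\le k\}.$$
Algorithm (7) of [1] is the rule of memory 2 with $K_1=1$ and, for $k\ge2$,
$$K_k^{(m-1)}(t_k)=\Delta t_k\,\frac{(n+m-1)!}{m!\,(n-m)!}\,\frac{n}{t_k^m},\qquad m=1,\dots,n .$$

If $y_k=f(t_k)$ with $f\in\mathcal P$, the error $e_k=p_k-f$ satisfies
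$$e_0=-f,\qquad e_k=T_ke_{k-1},\qquad T_kp=p-p(t_k)K_k. \tag{2}$$
Let $E_k$ be the largest value of $|e_k^{(j)}(t_k)|$ over $0\le j<n$ and the signals $f=1,t,\dots,t^{n-1}$.

Throughout, $C_0$ is a sufficiently large absolute constant. The constants $C$ may depend on the parameters of the statement, on the signal and on $t_1$. They do not depend on $k$ or on the other stamps.

**Theorem 1 (bounded steps).** *Let $2\le M<n$, and put*
$$\Gamma=\log\frac{n+M}{n-M},\qquad \omega=\sqrt{\frac{n}{M(n-M)}} .$$

*(a) Some rule of memory $M$ satisfies $E_k\le Ce^{-\gamma t_k}$ on all sequences with $\Delta t_k\le1$, where*
$$\gamma=\max\Big\{(1-3\omega)\Gamma,\ \frac{M-1}{2n}\Big\}.$$

*(b) Let $0<\varepsilon\le\frac12$, and suppose $\vartheta=C_0\,\omega\log(M/\varepsilon)\le\frac12$. Choose $t_k\in\{k,k+\varepsilon\}$ by independent fair coins. Then every rule of memory $M$ satisfies*
$$\mathbb E\,E_k\ge C^{-1}\exp\big(-(1-\vartheta)^{-2}\,\Gamma k\big),\qquad k\ge M.$$

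**Theorem 2 (bounded relative steps).** *Let $2\le M\le n$ and $h>0$, and put*
$$\Phi=\frac2h\log\cosh\frac{nh}2 .$$

*(a) There is a rule of memory $M$, depending only on $n$ and $M$, with the following property. If*
$$\sum_{j=1}^{M-1}\big(1-e^{-jh}\big)^{-1/2}\ge n, \tag{3}$$
*then $\max_{[0,t_k]}|e_k^{(j)}|\le Ct_k^{-1-j}$ for $0\le j<n$, on all sequences with $t_k/t_{k-1}\le e^h$. Condition (3) holds whenever $\sqrt M\ge\sqrt\Phi+2$.*

*(b) Let $0<\varepsilon\le\frac12$, $\Phi\ge2$ and $\sqrt M\le\sqrt\Phi-C_0\log(\Phi/\varepsilon)$. Choose $t_k\in\{e^{kh},e^{(k+\varepsilon)h}\}$ by independent fair coins. Then every rule of memory $M$ satisfies*
$$\mathbb E\,E_k\ge C^{-1}e^{kh},\qquad k\ge M.$$

The rate in Theorem 2(a) is the one obtained in [1] for the continuous differentiator.

To compare the bounds, let $\gamma^*(n,M)$ be the supremum of the $\gamma$ for which some rule of memory $M$ has $E_k\le Ce^{-\gamma t_k}$ on all sequences with $\Delta t_k\le1$. Call a rule *stable* on a class of sequences if $E_k\le C$ on that class. Let $M^*(n,h)$ be the least $M\ge2$ admitting a rule that is stable on the class $t_k/t_{k-1}\le e^h$.

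**Corollary.** *The following hold with absolute constants.*

1. *If $\omega\log M$ is sufficiently small, then $\gamma^*(n,M)=\big(1+O(\omega\log M)\big)\log\frac{n+M}{n-M}$.*
2. *If $n\ge n_0$ and $2\le M\le n/2$, then $\gamma^*(n,M)\asymp M/n$.*
3. *If $\Phi\ge3$, then $M^*(n,h)=\Phi+O(\sqrt\Phi\,\log\Phi)$.*
4. *Some rule of memory 2 is stable on the class $\Delta t_k/t_k\le1/n^2$. For $n\ge n_0$, none is stable on the class $\Delta t_k/t_k\le C_1/n^2$.*

Both upper bounds come from one construction. For $a<c$ and $\gamma\ge0$, define the squared norm
$$V_c(p)=\frac1\pi\int_a^c p(x)^2e^{2\gamma x}\,\frac{(x-a)^{3/2}}{(c-x)^{1/2}}\,dx .$$
For Theorem 1 we take $a=c-\ell$ with a fixed $\ell$. For Theorem 2 we take $a=0$ and $\gamma=0$. With $c_k=\min W_k$, the *projection rule* is
$$K_k=\operatorname{argmin}\big\{V_{c_k}(K):\ K\in\mathcal P,\ K(t_k)=1,\ K=0\text{ on }W_k\setminus\{t_k\}\big\}. \tag{4}$$
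This is an affine projection step in the sense of Ozeki and Umeda [12]. The essential choice is the norm, whose interval ends at the oldest remembered stamp.

The lower bounds extend in several ways.

- They hold for the error in the first derivative alone.
- They persist under centered additive noise independent of the stamps, by linearity and Jensen's inequality.
- They allow an auxiliary state $\xi_k$ of any dimension, with $\xi_0=0$. Here $\xi_k$ and $p_k-p_{k-1}$ must be linear in $\xi_{k-1}$ and the prediction error, with coefficients depending on $k$ and $W_k$.
- Suppose that, for $k\ge M$, the value $K_k(x)$ depends only on $x/t_k$ and the ratios of the stamps in $W_k$, as in HOUND. Then, under the hypotheses of Theorem 2(b), the recursion $e_k=T_ke_{k-1}$ ($k\ge M$) has an unbounded solution along one periodic sequence of coin outcomes.

The proofs are in the Appendix.

## 3 Demonstration of results

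First consider HOUND on the grid $t_k=\rho^k$. In the variable $x/t_k$, the map (2) does not depend on $k\ge2$, and its determinant is
$$\big(1-n^2\Delta t_k/t_k\big)\,\rho^{n(n-1)/2}.$$
Take $n=5$, as in the example of [1], and $\Delta t_k/t_k=0.08$. The determinant is $-0.92^{-10}\approx-2.3$, so the error recursion is unstable. The example in [1] has constant steps, so its relative steps tend to zero and this instability does not persist.

For $n=5$, condition (3) guarantees that the projection rule converges on every sequence $t_k\to\infty$ whose relative steps obey the following bounds.

| Memory $M$ | 2 | 3 | 4 |
|---|---|---|---|
| Sufficient bound on $\Delta t_k/t_k$ | 0.04 | 0.11 | 0.23 |

For large $n$, the Corollary gives the memory that is both necessary and sufficient. It is asymptotic to $n^2h/4$ when $n^{-2}\ll h\ll n^{-1}$. When $nh$ is fixed, it is a fixed fraction of $n$.

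| $h$ | $1/n$ | $2/n$ | $4/n$ |
|---|---|---|---|
| $\lim M^*/n$ (rounded) | 0.24 | 0.43 | 0.66 |

Finally, on the exact grid $t_k=k$, the gain $K_k(x)=\prod_{j=1}^{n-1}(x-t_k+j)/j$ makes the error zero after $n$ samples, using no past stamps. Now add jitter of size $\varepsilon$ with $\log(1/\varepsilon)=o(\sqrt n)$, for example $\varepsilon=n^{-100}$. By Theorem 1(b), even with memory $\lfloor n/2\rfloor$, the expected error cannot decay faster than $(\frac13-o(1))^k$, where $o(1)$ refers to $n\to\infty$.

## 4 Conclusion

Under irregular sampling, raising the order of the differentiator has a cost. Gains that see only the current time and step tolerate relative steps of order $n^{-2}$ at best. With steps at most 1, their best decay rate has order $n^{-1}$. Theorems 1 and 2 show how these limits improve as more stamps are remembered.

The results concern the window on which the gain depends, and do not bound the number of real registers. Recursive least squares, for example, lies outside the class because its gain depends on all earlier stamps. The upper bounds are proved for noise-free signals: rule (4) interpolates the last $M$ samples and does not average their noise. The best noise performance at a given memory remains open, as does the exact constant for $M=2$.

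## Appendix

For an interval $[a,c]$, write
$$\ell=c-a,\qquad x_0=\frac{a+c}2,\qquad d\mu=\frac{dx}{\pi\sqrt{(x-a)(c-x)}} .$$
Thus $\mu$ is the arcsine probability measure.

We use two elementary integrals. A primitive of $(1+\ell/u)^{\pm1/2}$ is $\sqrt{u(u+\ell)}\pm\ell\operatorname{arcsinh}\sqrt{u/\ell}$. Hence, for $n'>M$ and $\ell=(n'^2-M^2)/M$,
$$\int_0^M(1+\ell/u)^{\pm1/2}\,du=n'\pm\frac\ell2\log\frac{n'+M}{n'-M}. \tag{5}$$
We also note that $\Gamma\ge2M/n$.

The second integral is
$$I(u)=\int_0^u(1-e^{-vh})^{-1/2}\,dv=\frac2h\operatorname{arccosh}e^{uh/2}.$$
It satisfies $I(\Phi)=n$, and rescaling the range of integration to $[0,1]$ shows that $I(u)/\sqrt u$ is increasing. Since $\max(1,1/x)\le(1-e^{-x})^{-1}\le1+1/x$,
$$\max\big(u,\,2\sqrt{u/h}\big)\le I(u)\le u+2\sqrt{u/h}. \tag{6}$$
In particular, $\Phi\le\min(n,n^2h/4)$.

### A.1 A norm that decreases as its interval grows

The expression in the next proof is related to the local Dirichlet integral of [13].

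**Lemma 1.** *Let $P$ be a real polynomial of degree at most $n$ with distinct zeros $s_1,\dots,s_r>c$. If*
$$\sum_{j=1}^r\sqrt{\frac{s_j-a}{s_j-c}}\ \ge\ n+\frac{\gamma\ell}2, \tag{7}$$
*then $\partial_c\int P^2e^{2\gamma x}\,d\mu\le0$, where $P$ and $a$ are held fixed.*

*Proof.* Put $x(\zeta)=x_0+\frac\ell4(\zeta+\zeta^{-1})$. Let $H(\theta)$ be the value of $P^2e^{2\gamma x}$ at $x(e^{i\theta})=a+\frac\ell2(1+\cos\theta)$. The integral is the mean of the smooth even function $H$. Differentiation and integration by parts give
$$\partial_c\int P^2e^{2\gamma x}d\mu=-\frac1\ell\int_0^{2\pi}H'(\theta)\cot\frac\theta2\,\frac{d\theta}{2\pi}=-\frac2\ell\int_0^{2\pi}\frac{H(\theta)-H(0)}{|1-e^{i\theta}|^2}\,\frac{d\theta}{2\pi}. \tag{8}$$

Write $s_j=x(\zeta_j)$ with $0<\zeta_j<1$, and set
$$F(\zeta)=\zeta^nP(x(\zeta))\,e^{\gamma(x_0+\ell\zeta/2)}\prod_{j=1}^r\frac{1-\zeta_j\zeta}{\zeta-\zeta_j}.$$
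This function is entire, has real Taylor coefficients, and satisfies $|F(e^{i\theta})|^2=H(\theta)$. We have $x'(1)=0$ and $\frac{1+\zeta_j}{1-\zeta_j}=\sqrt{\frac{s_j-a}{s_j-c}}$. Therefore
$$F(1)F'(1)=F(1)^2\Big(n+\frac{\gamma\ell}2-\sum_j\sqrt{\frac{s_j-a}{s_j-c}}\Big)\le0 .$$

For every integer $j\ge0$,
$$\int_0^{2\pi}\frac{\cos j\theta-1}{|1-e^{i\theta}|^2}\,\frac{d\theta}{2\pi}=-\frac j2 .$$
Use $|F|^2-F(1)^2\ge2F(1)\operatorname{Re}(F-F(1))$ and expand $F$ in its Taylor series. The last integral in (8) is then at least $-F(1)F'(1)\ge0$. ∎

### A.2 Proof of the upper bounds

Use rule (4). By induction, $e_k$ vanishes on $W_k$. By minimality, $K_k$ is orthogonal, in the inner product of $V_{c_k}$, to every element of $\mathcal P$ vanishing on $W_k$. So $e_{k-1}=e_k+e_{k-1}(t_k)K_k$ is an orthogonal decomposition, and
$$V_{c_k}(e_k)\le V_{c_k}(e_{k-1}).$$

For $k\le M$ we have $c_k=t_1$. For $k>M$, let $c$ increase from $c_{k-1}=t_{k-M}$ to $c_k=t_{k-M+1}$. For $c<c_k$, the polynomial $P=(x-a)e_{k-1}$ has degree at most $n$ and has the zeros $s_j=t_{k-M+j}>c$, $1\le j<M$. Also $V_c(e_{k-1})=\int P^2e^{2\gamma x}d\mu$.

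Suppose (7) holds throughout this motion. By Lemma 1, the partial derivative of $V_c(e_{k-1})$ in $c$ is nonpositive. So is its partial derivative in $a$, because raising $a$ decreases the weight in the definition of $V_c$. Hence $V_{c_k}(e_{k-1})\le V_{c_{k-1}}(e_{k-1})$, and so
$$V_{c_k}(e_k)\le V_{t_1}(f)\quad\text{for all }k. \tag{9}$$

*Proof of Theorem 1(a).* Here $s_j-c\le j$, so (7) follows from
$$\sum_{j=1}^{M-1}\sqrt{1+\ell/j}\ \ge\ n+\gamma\ell/2. \tag{10}$$
We have $V_c(p)=e^{2\gamma c}V_0(p(c+\cdot))$ and $0\le t_k-c_k<M$. Since all norms on $\mathcal P$ are equivalent, (9) gives $E_k\le Ce^{-\gamma t_k}$.

It remains to choose $\ell$. For $\ell=4n^2/(M-1)$, the sum in (10) is at least $2n$, so $\gamma=(M-1)/(2n)$ is admissible.

For $\ell=(n^2-M^2)/M>2$, the sum is at least the integral over $[1,M]$. The integral over $[0,1]$ is at most $1+2\sqrt\ell\le3\sqrt\ell$. By (5), the sum is therefore at least $n+\ell\Gamma/2-3\sqrt\ell$. From $\ell\ge n(n-M)/M$ and $\Gamma\ge2M/n$ we get $6/\sqrt\ell\le3\omega\Gamma$. So $\gamma=(1-3\omega)\Gamma$ is admissible whenever it is positive. ∎

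*Proof of Theorem 2(a).* Here $s_j/c\le e^{jh}$, so (3) implies (7). We have $V_c(p)=c^2V_1(p(c\,\cdot))$ and $c_k\le t_k\le e^{Mh}c_k$. The error bound follows from (9) and equivalence of norms.

If $\sqrt M\ge\sqrt\Phi+2$, the sum in (3) is at least
$$I(M)-I(1)\ge n\sqrt{M/\Phi}-1-\frac2{\sqrt h}\ge n+\frac{2n}{\sqrt\Phi}-1-\frac2{\sqrt h}\ge n .$$
The last step uses $\Phi\le\min(n,n^2h/4)$. ∎

### A.3 Averaging over a forgotten stamp

Let $G_i=\{a_i,b_i\}$, $i\in\mathbb Z$, with $a_i<b_i<a_{i+1}$ and $a_1>0$. For $i\ge1$, choose $t_i\in G_i$ by independent fair coins. Given a positive weight $w$, put
$$\|p\|_i=\sum_{j\le i}\ \sum_{x\in G_j}w(x)|p(x)|\in[0,\infty].$$

**Lemma 2.** *Suppose that for every $i\ge1$, every $c\in G_i$ and every choice of $t_{i+1},\dots,t_{i+M-1}$, there is $S_c\in\mathcal P$ such that:*

- *$S_c(c)=1$;*
- *$S_c$ vanishes at the other point of $G_i$ and at $t_{i+1},\dots,t_{i+M-1}$;*
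- *$\|S_c\|_{i-1}\le w(c)$.*

*Fix a rule of memory $M$, an index $N\ge M$ and the window $W_N$. If $p\in\mathcal P$ vanishes on $W_N$ and $\|p\|_{N-M}<\infty$, then*
$$|p'(t_N)|\le C\,\|p\|_{N-M}\ \mathbb E[E_N\mid W_N], \tag{11}$$
*where $C$ depends only on $n$, $w$ and the sets $G_i$.*

*Proof.* We construct random polynomials $q_i$ backwards in time. Each $q_i$ will depend only on $t_i,\dots,t_N$ and vanish at $t_i,\dots,t_{i+M-1}$.

Start with $q_{N-M+1}=p$. Given $q_{i+1}$, set
$$g=q_{i+1}(b_i)S_{b_i}-q_{i+1}(a_i)S_{a_i},\qquad q_i=\begin{cases}q_{i+1}+g&\text{if }t_i=a_i,\\ q_{i+1}-g&\text{if }t_i=b_i.\end{cases}$$
Then $q_i$ has the required zeros, and its average over $t_i$ is $q_{i+1}$. Moreover,
$$\|q_i\|_{i-1}\le\|q_{i+1}\|_{i-1}+\sum_{c\in G_i}w(c)|q_{i+1}(c)|=\|q_{i+1}\|_i .$$
Thus $\|q_1\|_0\le\|p\|_{N-M}$ for every outcome.

Let $Y_i=T_N\cdots T_{i+M}\,q_i$, so that $Y_{N-M+1}=p$. The operators in this product do not depend on $t_i$, because the rule has memory $M$. Also $T_{i+M}q_{i+1}=q_{i+1}$, because $q_{i+1}(t_{i+M})=0$. Hence the average of $Y_i$ over $t_i$ is $Y_{i+1}$.

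Since $q_1$ vanishes at $t_1,\dots,t_M$, it is fixed by $T_1,\dots,T_M$. We obtain
$$p=\mathbb E[\,T_N\cdots T_1q_1\mid W_N\,].$$
Differentiate at $t_N$ and expand $q_1$ in monomials. The sum of the absolute values of its coefficients is at most $C\|q_1\|_0$, since $\|\cdot\|_0$ involves at least $n$ distinct points. Together with (2), this gives (11). ∎

Only the first derivative was used. The operators $T_k$ entered only through linearity, their dependence on $(k,W_k)$, and the fact that they fix polynomials vanishing at $t_k$. With an auxiliary linear state, the error map fixes $(p,0)$ whenever $p(t_k)=0$, so the same proof applies.

### A.4 Peak polynomials

Polynomials whose value at one point dominates their sum over a grid appear in [16]. Ours must also vanish at the remembered stamps. We use the standard method of discretizing an equilibrium measure [14]. The remembered stamps play the part of a saturated region in the sense of [15].

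**Lemma 3.** *Let $a<c<s_1<\dots<s_M$, $\gamma\ge0$, $0<\delta\le\ell/5$ and $0<\varepsilon\le\frac12$. Put*
$$\sigma(x)=n+\gamma(x-x_0)-\sum_{j=1}^M\frac{\sqrt{(s_j-a)(s_j-c)}}{s_j-x},\qquad A=1+\frac{4n^2\delta}\ell,\qquad \kappa=\frac{\sigma(c)}2\sqrt{\frac\delta\ell}.$$
*Suppose that*
$$\sigma(a)\ge0,\qquad \kappa\ge15+\log_2(A/\varepsilon). \tag{12}$$
*Let $s_j'\ge s_j$ and $|c'-c|\ge\varepsilon\delta$. Then there is a real polynomial $S$ with $M\le\deg S<n-3$, $S(c)=1$ and $S(c')=S(s_j')=0$, such that*
$$|S(x)|\le e^{\gamma(c-x)}\Big(\frac{\delta}{c-x}\Big)^2\qquad(a\le x\le c-4\delta). \tag{13}$$
*If $\sigma(a)=0$, the bound holds for all $x\le c-4\delta$.*

*Proof.* **Step 1: the measure.** The function $\sigma$ is concave on $(-\infty,c]$, so it is positive on $(a,c]$. The condition $\sigma(a)\ge0$ gives $\gamma\ell/2\le n$, and hence $\sigma\le2n$ on $[a,c]$. Put $d\nu=\sigma\,d\mu$.

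Let $R(x)=\sqrt{(x-a)(x-c)}$ on $\mathbb C\setminus[a,c]$, with $R(x)\sim x$ at infinity. Recall that $\int(x-y)^{-1}d\mu(y)=1/R(x)$. It follows that $\nu$ has mass $n-M$. Partial fractions give
$$\int\frac{d\nu(y)}{x-y}+\sum_j\frac1{x-s_j}+\gamma=\frac{\sigma(x)}{R(x)}. \tag{14}$$

Define
$$U(x)=\int\log|x-y|\,d\nu(y)+\sum_j\log|x-s_j|+\gamma\operatorname{Re}x .$$
This function is continuous near $[a,c]$, because the density of $\nu$ is in $L^{3/2}$. Its derivative in the real direction is the real part of (14). The boundary values of (14) on $(a,c)$ are purely imaginary, so $U$ is constant on $[a,c]$.

If $\sigma(a)=0$, then $\sigma\le0$ and $R<0$ on $(-\infty,a)$, so $U$ is nondecreasing there. Thus $U(x)\le U(c)$ for every $x$ covered by the lemma. Fix such an $x$, and put
$$X=c-x\ge4\delta,\qquad \phi(y)=\log\frac{|x-y|}{c-y}.$$
The inequality $U(x)\le U(c)$ reads
$$\int\phi\,d\nu+\sum_j\log\frac{s_j-x}{s_j-c}\le\gamma X. \tag{15}$$

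**Step 2: removing the mass near $c$.** On $[c-\delta,c]$, concavity gives $\sigma\ge\frac45\sigma(c)$. Also $\mu([c-\delta,c])=\frac2\pi\arcsin\sqrt{\delta/\ell}$. Hence $\nu([c-\delta,c])\ge\kappa$.

Put $v=X/(2\delta)\ge2$. On $[c-\delta,c)$ we have $\phi\ge\log(X/\delta-1)\ge\log v$. With $J=[a,c-\delta]$, it follows that
$$\int_J\phi\,d\nu\le\int\phi\,d\nu-\kappa\log v. \tag{16}$$

**Step 3: discretization.** Let $D=\lfloor\nu(J)\rfloor\le n-M-\kappa$. Define $x_1,\dots,x_D\in J$ by $\nu([x_i,c-\delta])=i$. These points do not depend on $x$. Every interval $J'\subset J$ contains at least $\nu(J')-1$ of them. If its right endpoint is $c-\delta$, it contains at most $\nu(J')$ of them.

Put $\tau=\delta/(AX)\le\frac12$ and $\psi=\max(\phi,\log\tau)$. The function $\phi$ is negative and decreasing to the left of $x$, and increasing between $x$ and $c$. So for $u>0$, the set $\{y\in J:\psi>u\}$ is empty or an interval ending at $c-\delta$. The set $\{y\in J:\psi<-u\}$ is an interval, and it is empty for $u\ge\log(1/\tau)$. Integrating the two counting bounds over $u$ gives
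$$\sum_i\phi(x_i)\le\sum_i\psi(x_i)\le\int_J\psi\,d\nu+\log(1/\tau).$$

Where $\psi>\phi$, we have $|x-y|<\tau(c-y)$, and hence $c-y<2X$. Every interval of length $2u$ has $\mu$-measure at most $\sqrt{2u/\ell}$. Therefore
$$\int_J(\psi-\phi)\,d\nu\le2n\int\log^+\frac{2\tau X}{|x-y|}\,d\mu(y)\le2n\int_0^{2\tau X}\sqrt{\frac{2u}\ell}\,\frac{du}u=8n\sqrt{\frac{\delta}{A\ell}}\le4 .$$
Since $1/\tau=2Av$, we obtain
$$\sum_i\phi(x_i)\le\int_J\phi\,d\nu+4+\log(2Av). \tag{17}$$

**Step 4: the polynomial.** Set
$$S(x)=\frac{x-c'}{c-c'}\ \prod_{j=1}^M\frac{s_j'-x}{s_j'-c}\ \prod_{i=1}^D\frac{x-x_i}{c-x_i}.$$
Its degree lies between $M+1$ and $n-\kappa+1<n-3$. The first factor has modulus at most $1+X/(\varepsilon\delta)\le4v/\varepsilon$. Replacing $s_j'$ by $s_j$ can only increase the first product. By (15), (16), (17) and (12),
$$e^{-\gamma X}|S(x)|\le8e^4\frac A\varepsilon\,v^{2-\kappa}\le2^{13-\kappa}\frac A\varepsilon\,v^{-2}\le\frac1{4v^2}=\Big(\frac\delta X\Big)^2 .\qquad∎$$

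### A.5 Proof of the lower bounds

In both proofs, $c\in G_i$ and $c'$ is the other point of $G_i$. We apply Lemma 3 with $s_j'=t_{i+j}$ for $j<M$ and $s_M'=s_M$. Put $u_j=j-\frac12$, so that $2\sum_{j\ge1}u_j^{-2}=\pi^2$.

*Proof of Theorem 1(b).* Take $G_i=\{i,i+\varepsilon\}$ and
$$n'=n-\vartheta(n-M),\qquad \ell=\frac{n'^2-M^2}M,\qquad a=c-\ell,\qquad s_j=c+u_j,\qquad\delta=\frac18 .$$
Then $s_j'\ge s_j$, $|c-c'|\ge\varepsilon\delta$, and $\ell\ge2(n'-M)\ge1$. Also
$$(1-\vartheta)^2\,\frac{n^2-M^2}M\le\ell\le\frac{n^2-M^2}M. \tag{18}$$

Define $\gamma>0$ by the condition $\sigma(a)=0$, that is,
$$\frac{\gamma\ell}2=n-\sum_{j=1}^M(1+\ell/u_j)^{-1/2}.$$
The summand is concave in $u_j$, so the midpoint sum is at least the integral. By (5) and (18),
$$\gamma\le\log\frac{n'+M}{n'-M}+\frac{2(n-n')}\ell\le\frac\Gamma{1-\vartheta}+\frac{\vartheta\,\Gamma}{(1-\vartheta)^2}=\frac{\Gamma}{(1-\vartheta)^2}. \tag{19}$$
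Here the first term is bounded using concavity of $\log(1+x)$, and the second using $\Gamma\ge2M/n$.

The function $(2u+\ell)/\sqrt{u(u+\ell)}$ is convex, so its midpoint sum is at most its integral $2n'$. Hence
$$\sigma(c)=2n-\sum_{j=1}^M\frac{2u_j+\ell}{\sqrt{u_j(u_j+\ell)}}\ge2\vartheta(n-M).$$
By (18),
$$\kappa\ge\frac{\vartheta}{4\omega}=\frac{C_0}4\log\frac M\varepsilon,\qquad A\le1+\frac{2Mn}{n-M}\le4M^2 .$$
So (12) holds for a sufficiently large absolute $C_0$.

Take $w(x)=e^{\gamma x}$. For $j\ge1$, each point $x\in G_{i-j}$ has $c-x\ge u_j\ge4\delta$. By (13), $\|S\|_{i-1}\le\pi^2\delta^2w(c)\le w(c)$, so Lemma 2 applies.

Choose $p(x)=\prod_{t\in W_N}(x-t)$, which lies in $\mathcal P$ because $M<n$. Then $|p'(t_N)|\ge\frac12$ and $\|p\|_{N-M}\le Ce^{\gamma N}$. Now (11) and (19) give the result. ∎

*Proof of Theorem 2(b).* Take $G_i=\{e^{ih},e^{(i+\varepsilon)h}\}$ and
$$a=0,\qquad\gamma=0,\qquad s_j=ce^{u_jh},\qquad\delta=\frac c5\big(1-e^{-h/2}\big).$$
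Then $s_j'\ge s_j$ and $|c-c'|\ge c(1-e^{-\varepsilon h})\ge\varepsilon\delta$. The function $\sigma$ is decreasing on $[0,c]$, and $(1-e^{-uh})^{-1/2}$ is convex in $u$. Since $M\le\Phi$,
$$\sigma(0)\ge\sigma(c)=n-\sum_{j=1}^M(1-e^{-u_jh})^{-1/2}\ge n-I(M)\ge\frac n{\sqrt\Phi}\big(\sqrt\Phi-\sqrt M\big).$$

Put $h_1=\min(h,1)$. Then $h_1/15\le\delta/\ell\le h_1/5$, and (6) gives $\sqrt\Phi\le n\sqrt{h_1}\le3\Phi$. Consequently
$$\kappa\ge\frac{\sqrt\Phi-\sqrt M}8\ge\frac{C_0}8\log\frac\Phi\varepsilon,\qquad A\le9\Phi^2 .$$
Again (12) holds for a sufficiently large absolute $C_0$.

Take $w(x)=x^{-2}$ and $S_c(x)=(x/c)^3S(x)\in\mathcal P$. For $j\ge1$, a point of $G_{i-j}$ has the form $x=ce^{-uh}$ with $u\ge u_j$, so $c-x\ge5\delta$. By (13) and $\delta/c\le h/10$,
$$\frac{w(x)|S_c(x)|}{w(c)}\le\frac xc\Big(\frac\delta{c-x}\Big)^2=\frac{(\delta/c)^2}{4\sinh^2(uh/2)}\le\frac1{100\,u_j^2}.$$
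The sum over all these points is at most $\pi^2/100$, so Lemma 2 applies.

Choose
$$p(x)=(x/t_N)^3\prod_{t\in W_N}\frac{x-t}{t_N}.$$
It lies in $\mathcal P$, because Lemma 3 gives $M<n-3$. We have $|p'(t_N)|\ge(1-e^{-h/2})^{M-1}/t_N$ and $\|p\|_{N-M}\le Ct_N^{-2}$. By (11), $\mathbb E[E_N\mid W_N]\ge C^{-1}t_N\ge C^{-1}e^{Nh}$. ∎

### A.6 Proof of the Corollary and the periodic statement

In the random models, $t_1$ takes only two values. A worst-case bound on $E_k$ therefore also bounds its expectation.

*Part 1.* Theorem 1(a) bounds $\gamma^*$ from below. For the other direction, take $\varepsilon=1/M$ in Theorem 1(b) and divide all times by $1+\varepsilon$, so that the steps are at most 1. This preserves the memory and changes $E_k$ by a bounded factor. Hence $\gamma^*\le(1+1/M)(1-\vartheta)^{-2}\Gamma$ with $\vartheta=2C_0\omega\log M$.

*Part 2.* For $M\le n/2$ we have $\omega\le\sqrt{2/M}$ and $\Gamma\le4M/n$. Part 1 gives $\gamma^*=O(M/n)$ once $M$ is at least an absolute constant $M_0$. A rule of smaller memory is also a rule of memory $M_0$, which covers the remaining cases when $n\ge2M_0$. Theorem 1(a) gives $\gamma^*\ge M/(4n)$.

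*Part 3.* With $M=n$, rule (4) has $e_k=0$ for $k\ge n$, and (9) holds for $k\le n$. So $M^*\le n$. Together with Theorem 2(a), this gives $M^*\le\lceil(\sqrt\Phi+2)^2\rceil$.

For the lower bound, apply Theorem 2(b) with $\varepsilon=1/\Phi$ and with $h/(1+\varepsilon)$ in place of $h$. All ratios of consecutive stamps are then at most $e^h$. The quantity $\Phi=\int_0^n\tanh(xh/2)\,dx$ is increasing and concave in $h$, and vanishes at $h=0$. Its new value therefore lies in $[\Phi-1,\Phi]$, which proves the claim.

*Part 4.* For $M=2$, condition (3) reads $1-e^{-h}\le1/n^2$. This is the first assertion. By part 3, $M^*>2$ once $\Phi$ is at least an absolute constant $\Phi_0$. By (6), this happens when $n\ge2\Phi_0$ and $h=16\Phi_0/n^2$. The corresponding sequences have $\Delta t_k/t_k\le h$. ∎

Finally, consider a rule that depends only on ratios, as in Section 2, under the hypotheses of Theorem 2(b). Put $\tilde e_k(x)=e_k(e^{kh}x)$. For $k\ge M$ we have $\tilde e_k=L_v\tilde e_{k-1}$, where the linear map $L_v$ depends only on the word $v\in\{0,1\}^M$ of the last $M$ coins.

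Take a direct sum of copies of $\mathcal P$ indexed by $\{0,1\}^{M-1}$. Let $\mathcal L_v$ act by $L_v$ from the copy indexed by the first $M-1$ letters of $v$ to the copy indexed by its last $M-1$ letters, and by zero on the other copies.

The proof of Theorem 2(b) gives, for each $N\ge M$, an outcome and a monomial signal with $|e_N'(t_N)|\ge C^{-1}e^{Nh}$. Then $\|\tilde e_N\|\ge C^{-1}e^{2Nh}$ in any fixed norm. So the joint spectral radius of the maps $\mathcal L_v$ is at least $e^{2h}$.

The Berger–Wang theorem [17] states that the joint spectral radius of a finite set of matrices is the supremum, over all products, of the spectral radius raised to the reciprocal of the product's length. Hence some product has spectral radius greater than 1. Such a product must map one copy of $\mathcal P$ to itself. Repeating its word gives a periodic sequence of coin outcomes along which some solution has $\max_{[0,t_k]}|e_k|$ unbounded. ∎
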